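# ON TESTING SUBSPACE INCLUSION IN A HIGH-DIMENSIONAL ERROR-IN-VARIABLES SETTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The out-of-sample guarantee of Agarwal, Shah and Shen for Principal Component Regression (PCR) assumes that the latent test covariates lie in the row space of the latent training covariates. We determine how finely this can be verified from noisy data. For Gaussian noise and fixed ranks, we find the minimax separation rate for all dimensions and signal strengths, outside a constant-factor window around one phase transition. Inclusion remains testable when the training signal is polynomially below the spectral threshold, where principal components carry no information. In that regime the rate has an exponent equal to the difference of the two ranks, so inclusion is strictly harder to test than equality. The optimal test also gives an estimator of the part of the model that determines the test responses, and this estimator remains consistent below the threshold.

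*MSC2020 subject classifications:* Primary 62H15, 62C20; secondary 62J05.

*Keywords and phrases:* subspace inclusion, error-in-variables, minimax testing, weak factors, information percolation.

## 1. Introduction

In the error-in-variables model of [1], we observe responses $y=X\beta+\varepsilon$ and noisy versions $Z,Z'$ of two low-rank matrices: the training covariates $X\in\mathbb R^{n\times p}$ and the test covariates $X'\in\mathbb R^{m\times p}$. The responses depend on $\beta$ only through its projection $\beta^*$ onto the row space of $X$. Prediction of $X'\beta$ therefore rests on *subspace inclusion*,
$$\operatorname{rowspan}(X')\subseteq\operatorname{rowspan}(X).\tag{1}$$

Both sides of (1) are unobserved. The obvious way to check it is to estimate each side and compare. This raises two questions. (1) Must the two subspaces be estimable for their inclusion to be verifiable? (2) Is inclusion harder to verify than equality?

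### 1.1. Contributions

Let $X,X'$ have ranks $r\ge r'$ and nonzero singular values of order $s,s'$. Let $\theta^2$ be the sum of the squared sines of the $r'$ principal angles between their row spaces. Define
$$\nu=\frac{s^2+n}{s^4},\qquad \nu'=\frac{s'^2+m}{s'^4},\qquad \xi=\frac{np}{s^4},\qquad \xi'=\frac{mp}{s'^4}.$$
The best squared error for estimating the row space of $X$ is of order $p\nu\wedge1$ [7]. The spectral threshold is $\xi\asymp1$. When $\xi$ is large, sample singular vectors are asymptotically orthogonal to the true ones [5], and a randomly oriented signal cannot be reliably detected [11].

We prove that if at least one of $\xi,\xi'$ is below a small constant, then the smallest detectable $\theta^2$ is of order $\Delta\wedge1$, where
$$\boxed{\ \Delta=\sqrt p\,(1+\xi)^{\,r-r'}\big[\nu(1+\xi')+\nu'(1+\xi)\big].\ }\tag{2}$$
If both exceed a large constant, it is of constant order (Theorems 4.1 and 4.2).

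The answer to the first question is thus no. For example, let $n\asymp m\asymp p$ and let the test covariates be strong. Principal components of $Z$ require $s^2\gtrsim p$, but vanishing violations of (1) are detectable exactly when
$$s^2\gg p^{\,1-\frac1{4(r-r'+1)}}.$$
The answer to the second question is yes, but only below the threshold. There, each training direction unused by the test covariates costs a factor $\xi$.

Finally, our test statistic bounds the error of an accompanying estimator, which is consistent throughout the range just displayed (Theorem 4.3).

### 1.2. Key comparisons

*Rates.* The closest work is the test of (1) in [2], which computes $\theta^2$ from estimated singular vectors. Its guarantee uses perturbation bounds for each subspace, so it does not reach below the estimation error $p(\nu+\nu')$. Where both subspaces are estimable, (2) is smaller by a factor $\sqrt p$.

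For strong factors, [4] tests the number of factors shared by two panels using a bias-corrected statistic, under more general noise than ours. The scale in our Corollary 4.1 already appears there, and our contribution in that special case is its finite-sample optimality. Tests of equality between eigenspaces are given in [6, 13], and a test of containment in a known subspace in [16].

*Algorithms.* These procedures use leading sample eigenvectors of every unknown subspace involved. Ours uses singular vectors of one matrix only, and accesses the other through a bounded number of matrix-vector products. To our knowledge, neither the rate below the threshold nor its dependence on $r-r'$ has appeared before.

**Table 1.** Tests of inclusion, for fixed ranks.

| Literature | Signal required | Scale of $\theta^2$ | Matching lower bound |
|---|---|---|---|
| [2] | both row spaces estimable | at least $p(\nu+\nu')$ | – |
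| [4] | $s^2\asymp np$, $s'^2\asymp mp$ | $1/((n\wedge m)\sqrt p)$ | – |
| This work | one matrix above the threshold | $\Delta$ | Yes |

### 1.3. Related literature

Several of our tools are borrowed. Splitting a Gaussian observation into independent copies is classical [10]. Our iteration is a noisy power method, cf. [8], and unbiased estimates of matrix powers were used to estimate quadratic functionals in [9]. Exponents that depend on a number of components are familiar from moment methods for mixtures [15]. The comparison with an erasure channel in Lemma 6.2 is the information-percolation argument of [3, 12], which we reprove in the form needed here.

### 1.4. Organization

Section 2 gives the model, Section 3 the test, and Section 4 the results. Sections 5–7 contain the proofs and Section 8 concludes. Appendix A records two standard facts.

### 1.5. Notation

We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\dagger$ for the pseudoinverse. The columns of $V,V'$ are orthonormal bases of the row spaces of $X,X'$. We put $d=r-r'$. Constants $c,C$, and those implicit in $\asymp$, depend only on the parameters $r,\kappa,\alpha$ below. Unnumbered constants may change between occurrences.

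## 2. Problem Setup

### 2.1. Observation model

We observe $Z=X+W$, $Z'=X'+W'$ and $y=X\beta+\varepsilon$, where $X,X',\beta$ are deterministic. Throughout, $1\le r'\le r<p$, $n\ge r$ and $m\ge r'$. Missing entries are treated in Section 4.4.

### 2.2. Modeling assumptions

Fix $\kappa>1$. The parameters $r,r',s,s',\kappa$ define the model class and are known.

**Assumption 2.1 (Spectra).** $X$ has rank $r$ and nonzero singular values in $[s,\kappa s]$. $X'$ has rank $r'$ and nonzero singular values in $[s',\kappa s']$.

**Assumption 2.2 (Covariate noise).** The entries of $W,W'$ are independent standard Gaussians.

**Assumption 2.3 (Response noise).** The vector $\varepsilon$ is independent of $W,W'$, with mean zero and covariance at most $\sigma^2I$.

### 2.3. Goals

Condition (1) holds exactly when $\theta^2=\|(I-VV^T)V'\|_F^2$ vanishes. Fix $\alpha\in(0,1/4]$. Let $\theta_*^2$ be the infimum of those $t>0$ for which some possibly randomized test of
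$$H_0:\theta=0\qquad\text{against}\qquad H_1:\theta^2\ge t$$
has both error probabilities at most $\alpha$, uniformly over the model. Trivially $\theta_*^2\le r'$.

We aim to determine $\theta_*^2$, and to estimate $V'V'^T\beta$, the part of $\beta$ that determines $X'\beta$.

## 3. The Test

The idea is algebraic. Under (1), the columns of $V'$ are bounded linear combinations of the columns of $(X^TX/s^2)^kV'$ for $1\le k\le d+1$. If (1) fails, every such combination leaves a residual of norm at least $\theta$. We estimate the squared residual by the inner product of two independent noisy copies of it.

### 3.1. Replicates

Let $J=4r+1$. Draw independent standard Gaussian matrices $\Xi_1,\dots,\Xi_J$ with average $\bar\Xi$. The matrices $Z+\sqrt J(\Xi_j-\bar\Xi)$ are called *replicates* of $X$. Their errors are jointly Gaussian and uncorrelated, with entry variance $J$. Construct replicates of $X'$ in the same way. The upper bounds use only the following consequence.

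**Property 3.1.** The replicates are independent and unbiased. Their errors have independent entries with subgaussian norm at most $C$.

### 3.2. Anchoring

Let $c_0$ be a small constant. If $\xi'\le c_0$, put $(X_a,X_b)=(X',X)$. Otherwise put $(X_a,X_b)=(X,X')$. We call $X_a$ the *anchor*. Write $n_a,r_a,s_a,\nu_a,\xi_a$ for its number of rows, rank and other parameters, and likewise for $X_b$.

Let $Y_1,\dots,Y_5$ be replicates of $X_a$.

- If $n_a\le p$, let $\hat U$ hold the top $r_a$ left singular vectors of $Y_1Y_2^T$, and set $H=\hat U/s_a$.
- If $n_a>p$, let $\hat V$ hold the top $r_a$ left singular vectors of $Y_1^TY_2$, and set $H=Y_3\hat V/s_a^2$.

### 3.3. Test statistic

Let $L=r_b-r'+1$. For $i=1,2$ and $1\le k\le L$, define
$$K_0^{(i)}=Y_{3+i}^TH,\qquad \Gamma_k^{(i)}=s_b^{-1}DK_{k-1}^{(i)},\qquad K_k^{(i)}=s_b^{-1}\tilde D^T\Gamma_k^{(i)},$$
where $D,\tilde D$ are fresh replicates of $X_b$ for each $(i,k)$. Put $K^{(i)}=[K_0^{(i)},\dots,K_L^{(i)}]$.

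Let $Q$ be the vertical stack of matrices $Q_0,\dots,Q_L\in\mathbb R^{r_a\times r'}$. For $\lambda>0$, the statistic is
$$T=\inf_{Q:\ Q_0^TQ_0=I}\ \Phi(Q),\qquad \Phi(Q)=\langle K^{(1)}Q,K^{(2)}Q\rangle+\lambda\|Q\|_F^2.\tag{3}$$
When $\Phi$ is positive definite, $T$ is the sum of the $r'$ smallest eigenvalues of an $r_a\times r_a$ Schur complement.

### 3.4. Parameter estimation

When the anchor is $X'$, the block $Q_0$ is orthogonal, so a minimizer $\hat Q$ of (3) can be rotated to have $\hat Q_0=I$. Define
$$\hat\beta=-s^{-1}\big(K_0^{(1)\dagger}\big)^T\sum_{k=1}^L\hat Q_k^T\Gamma_k^{(1)T}y,$$
and set $\hat\beta=0$ if there is no minimizer.

## 4. Main Results

Assumptions 2.1–2.3 are in force throughout.

### 4.1. Upper bound

**Theorem 4.1.** *There are constants $c_0,C_0,C$ with the following property. Let $\xi\wedge\xi'\le c_0$, $\Delta\le1$ and $\lambda=C_0\Delta$. Then, with probability at least $1-\alpha$,*
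$$\theta^2/8\ \le\ T\ \le\ C(\theta^2+\Delta).$$

Thus $8T$ is an upper confidence bound for $\theta^2$. Rejecting when $T>C\Delta$ gives a level-$\alpha$ test, with power at least $1-\alpha$ whenever $\theta^2>8C\Delta$.

### 4.2. Lower bound

**Theorem 4.2.** *For all values of the parameters, $\theta_*^2\ge c(\Delta\wedge1)$. Moreover, there is a constant $C_1$ such that $\theta_*^2\ge c$ whenever $\xi\wedge\xi'\ge C_1$. Consequently,*
$$\theta_*^2\asymp\begin{cases}\Delta\wedge1,&\xi\wedge\xi'\le c_0,\\ 1,&\xi\wedge\xi'\ge C_1.\end{cases}$$

We specialize first to the balanced spectra of [1]. The worst squared prediction bias caused by a failure of (1) is
$$\mathcal B=\sup_{\|\beta\|_2\le1}\frac1m\|X'(\beta-\beta^*)\|_2^2.$$

**Corollary 4.1.** *Let $s^2\asymp np$ and $s'^2\asymp mp$, with $p$ large. Then $\theta_*^2\asymp1/((n\wedge m)\sqrt p)$, and the smallest detectable $\mathcal B$ is of order $\sqrt p/(n\wedge m)$.*

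*Proof.* Here $\nu\asymp\xi\asymp1/(np)$ and $\nu'\asymp\xi'\asymp1/(mp)$. Also, $\mathcal B=\|X'(I-VV^T)\|_2^2/m\asymp p\theta^2$. ∎

The data can therefore certify a vanishing bias exactly when $p\ll(n\wedge m)^2$. A certificate based on subspace estimation error requires $p\ll n\wedge m$.

**Corollary 4.2.** *Let $n\asymp m\asymp p$, $s'^2\asymp mp$ and $s^2\le p$, with $p$ large. Then*
$$\theta_*^2\asymp1\wedge\frac1{\sqrt p}\Big(\frac p{s^2}\Big)^{2(r-r'+1)}.$$

*Proof.* Substitute $1+\xi\asymp(p/s^2)^2$, $\nu\asymp\xi/p$ and $\nu'\asymp\xi'\asymp p^{-2}$ into (2). ∎

For fixed $r$, increasing $r'$ asks for more directions to be included, yet it makes the test easier.

### 4.3. Parameter estimation

**Theorem 4.3.** *In the setting of Theorem 4.1, suppose that $p\nu'\le c$. Then, with probability at least $1-\alpha$, the bounds of Theorem 4.1 hold together with*
$$\|\hat\beta-V'V'^T\beta\|_2^2\le C\,T\Big(\|\beta\|_2^2+\frac{\sigma^2}{\sqrt p}\Big)+Cp\nu'\|\beta\|_2^2.$$

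The theorem does not assume (1), since any violation is accounted for by $T$. If (1) holds in the setting of Corollary 4.2, and $\|\beta\|_2$ and $\sigma$ are bounded, then $\hat\beta$ is consistent whenever $\theta_*\to0$. We do not claim that this estimation rate is optimal.

### 4.4. Scope of the noise model

*Missing entries.* Suppose, as in [1], that the entries of $X,X'$ are bounded by one and that each noisy entry is observed independently with probability $\rho$, here assumed known. Define $\rho_0$ by $(1-\rho_0)^J=1-\rho$.

Give each observed entry $J$ Bernoulli$(\rho_0)$ marks, conditioned on not all being zero. Give each missing entry $J$ zero marks. Unconditionally, all marks are independent Bernoulli$(\rho_0)$. Multiplying each replicate entry by its mark and dividing by $\rho_0$ preserves Property 3.1. Hence Theorems 4.1 and 4.3 hold, with constants also depending on $\rho$.

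Theorem 4.2 persists because masking only discards information. The matrices in its proof have entries bounded by one when $s^2\le c\,np$ and $s'^2\le c\,mp$.

*Unknown covariance.* The model of [1] allows subgaussian noise with unknown covariance. In that generality, the conclusion of Corollary 4.2 is impossible. Take $r=r'=1$, $s^2\le n$, orthonormal vectors $v,\tilde v$, and rows
$$z_i=(s/\sqrt n)(\epsilon_iv+\tilde\epsilon_i\tilde v)+g_i,$$
with independent uniform signs and standard Gaussian $g_i$. Either signed term can be regarded as the signal, with the remainder as noise. If $V'=v$, one reading gives $\theta=0$ and the other gives $\theta=1$.

## 5. Proof of Theorem 4.1

Put $G=X_a^TH$ and $M=X_b^TX_b/s_b^2$. Let $P$ project onto the row space of $X_b$. Given $H$, the matrices $K^{(1)},K^{(2)}$ are independent, with common mean
$$K=[G,MG,\dots,M^LG].$$

**Key lemmas.** The following are proved in Sections 5.1–5.3.

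**Lemma 5.1.** *If $c_0$ is small enough, then with probability at least $1-\alpha/4$, all $r_a$ singular values of $G$ lie in $[1/2,2\kappa^2]$ and $\|H\|_2^2\le C\nu_a$.*

On this event the columns of $G$ span the row space of $X_a$ exactly. From now on, we condition on such an $H$.

**Lemma 5.2.** *Every column $x$ of $K^{(i)}$ and every column $g$ of $\Gamma_k^{(i)}$ satisfy*
$$\|\operatorname{Cov}(x)\|_F\le C\Delta,\qquad\|\operatorname{Cov}(g)\|_2\le C\Delta,\qquad s_b^{-2}\,\mathbb E\|g\|_2^2\le C\Delta/\sqrt p.$$

**Lemma 5.3.** *Let $B\in\mathbb R^{p\times r'}$ satisfy $PB=B$ and have singular values in $[1/4,2\kappa^2]$. Then there are matrices $R_k$ with $\|R_k\|_2\le C$ such that $B+\sum_{k=1}^LM^kBR_k=0$.*

**Completing the proof of Theorem 4.1.** Let $\mathcal E_i=K^{(i)}-K$, and let $\Pi$ project onto the column space of $K$. The number of columns of $K$ is at most $r(r+1)$.

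For independent centered vectors $e,\tilde e$ with covariances $\Sigma,\tilde\Sigma$, we have
$$\mathbb E\|\Pi e\|_2^2\le\|\Pi\|_F\|\Sigma\|_F,\qquad \mathbb E\langle e,\tilde e\rangle^2\le\|\Sigma\|_F\|\tilde\Sigma\|_F.$$
By Lemma 5.2 and Markov's inequality, for $C_0$ large enough,
$$\|\Pi\mathcal E_1\|_F^2+\|\Pi\mathcal E_2\|_F^2+\|\mathcal E_1^T\mathcal E_2\|_F\le\lambda/2$$
with probability at least $1-\alpha/4$. On this event, for every $Q$,
$$\big|\langle K^{(1)}Q,K^{(2)}Q\rangle-\|KQ\|_F^2\big|=\big|\langle KQ,\Pi(\mathcal E_1+\mathcal E_2)Q\rangle+\langle\mathcal E_1Q,\mathcal E_2Q\rangle\big|\le\tfrac12\|KQ\|_F^2+\tfrac\lambda2\|Q\|_F^2.$$
Therefore
$$\tfrac12\big(\|KQ\|_F^2+\lambda\|Q\|_F^2\big)\le\Phi(Q)\le\tfrac32\big(\|KQ\|_F^2+\lambda\|Q\|_F^2\big).\tag{4}$$

Let $\mathcal S$ range over the $r'$-dimensional subspaces of the row space of $X_a$, with projectors $P_{\mathcal S}$. Then
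$$\min_{\mathcal S}\|(I-P)P_{\mathcal S}\|_F^2=\theta^2.\tag{5}$$
If $X_a=X'$, this is the definition of $\theta$. If $X_a=X$, the matrix $VV^TPVV^T$ has rank at most $r'$. The maximum of $\operatorname{tr}(PP_{\mathcal S})$ therefore equals its trace, $r'-\theta^2$.

*Bounding $T$ from below.* Since $(I-P)M=0$, every feasible $Q$ satisfies
$$\|KQ\|_F^2\ge\|(I-P)GQ_0\|_F^2\ge\theta^2/4,$$
by (5) and Lemma 5.1. Now (4) gives $T\ge\theta^2/8$.

*Bounding $T$ from above.* Choose $Q_0$ so that $GQ_0$ spans a minimizer in (5). If $\theta^2\le1/2$, Lemma 5.3 applies to $B=PGQ_0$, and the choice $Q_k=Q_0R_k$ gives $KQ=(I-P)GQ_0$. If $\theta^2>1/2$, take $Q_k=0$ for $k\ge1$. In both cases $\|KQ\|_F^2\le C\theta^2$ and $\|Q\|_F\le C$, so (4) completes the proof. ∎

### 5.1. Proof of Lemma 5.1

Write $Y_j=X_a+E_j$ and $N=n_a\wedge p$. Note that $N/s_a^2\le\sqrt{\xi_a}$ and $\xi_a\le c_0$.

Suppose first that $n_a\le p$. We have $\mathbb E\|E_jX_a^T\|_F^2\le CNs_a^2$. Lemma A.1, applied conditionally on $E_2$ and then to $E_2$, gives
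$$\mathbb E\|E_1E_2^T\|_2\le C\sqrt N\,\mathbb E\|E_2\|_2\le C\sqrt{n_ap}.$$
Hence
$$s_a^{-2}\,\mathbb E\|Y_1Y_2^T-X_aX_a^T\|_2\le C\xi_a^{1/4}.$$
Let $U_a$ hold the left singular vectors of $X_a$. By Markov's inequality and Lemma A.2, for small $c_0$, the singular values of $U_a^T\hat U$ are at least $3/4$ with probability at least $1-\alpha/8$. Those of $G$ then lie in $[3/4,\kappa]$, and $\|H\|_2^2=s_a^{-2}\le\nu_a$.

If $n_a>p$, the transposed argument shows that the singular values of $X_a^TX_a\hat V/s_a^2$ lie in $[3/4,\kappa^2]$ with the same probability. This matrix differs from $G$ by $X_a^TE_3\hat V/s_a^2$, whose expected squared Frobenius norm is at most $C/s_a^2\le C\sqrt{c_0}$. Also, $\mathbb E\|H\|_F^2\le C(s_a^2+n_a)/s_a^4$. Markov's inequality finishes the proof. ∎

### 5.2. Proof of Lemma 5.2

Let $A$ be deterministic. Let $E$ be independent of $x$, with independent centered entries of variance at most $v$. Then
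$$\operatorname{Cov}((A+E)x)\preceq A\operatorname{Cov}(x)A^T+v\,\mathbb E\|x\|_2^2\,I.\tag{6}$$
We apply this with $A=X_b/s_b$ and with its transpose, taking $v=C/s_b^2$.

Follow one column $x_0,g_1,x_1,g_2,\dots$ through the iteration. Put $\Sigma_k=\operatorname{Cov}(x_k)$, $\delta_k=\|\Sigma_k\|_F$ and $e_k=\mathbb E\|x_k\|_2^2$. All means have norm at most $C$, and $\|M\|_F\le C$. Thus $\delta_0\le C\sqrt p\,\nu_a$ and $e_k\le C+\sqrt p\,\delta_k$. By (6),
$$\begin{aligned}\operatorname{Cov}(g_k)&\preceq A\Sigma_{k-1}A^T+ve_{k-1}I_{n_b},\\ \Sigma_k&\preceq M\Sigma_{k-1}M+ve_{k-1}M+v\,\mathbb E\|g_k\|_2^2\,I_p.\end{aligned}\tag{7}$$
Taking the trace in the first line gives $\mathbb E\|g_k\|_2^2\le C(1+\delta_{k-1})+n_bve_{k-1}$.

We have $v\sqrt p\le C\Delta\le C$, $v+n_bv^2\le C\nu_b$ and $n_bpv^2\le C\xi_b$. It follows that
$$ve_{k-1}+\sqrt p\,v\,\mathbb E\|g_k\|_2^2\le C\big[\sqrt p\,\nu_b+(1+\xi_b)\delta_{k-1}\big].\tag{8}$$
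The Frobenius norm is monotone on positive semidefinite matrices, so (7) shows that $\delta_k$ obeys the same bound. By induction, for $1\le k\le L$, both $\delta_k$ and the left side of (8) are at most
$$C\sqrt p\,(1+\xi_b)^{L-1}\big[\nu_b+\nu_a(1+\xi_b)\big].$$
This is at most $C\Delta$ for either choice of anchor. The three claims follow from (7) and (8). ∎

### 5.3. Proof of Lemma 5.3

Work in the range of $P$, where $I\preceq M\preceq\kappa^2I$. Orthonormalizing the columns of $B$ only conjugates the $R_k$ by a well-conditioned matrix. We may therefore choose coordinates in which $B=(I,0)^T$. If $L=1$, take $R_1=-M^{-1}$.

Otherwise, partition $M$ accordingly, so that $M_{22}$ has size $L-1$. Define the matrix polynomial
$$N(t)=\begin{pmatrix}\det(M_{22}-tI)\,I\\-\operatorname{adj}(M_{22}-tI)M_{21}\end{pmatrix}.$$
The lower block of $(M-tI)N(t)$ vanishes. Hence $(M-tI)N(t)=BS(t)$, where $S$ has degree at most $L$ and bounded coefficients.

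Comparing coefficients gives $BS_k=MN_k-N_{k-1}$, with $N_{-1}=N_L=0$. Therefore $\sum_{k=0}^LM^kBS_k$ telescopes to zero. Finally, $M\succeq I$ implies
$$S_0=\det(M_{22})\,(M_{11}-M_{12}M_{22}^{-1}M_{21})\succeq I.$$
Take $R_k=S_kS_0^{-1}$. ∎

## 6. Proof of Theorem 4.2

We hide the violation at the end of a chain of weak factors.

Let $h_0$ be a fixed unit vector. For $1\le k\le\ell$, let the $h_k$ be independent and uniform on $\{\pm N_k^{-1/2}\}^{N_k}$. In the *chain model* we observe
$$O_k=t_kh_{k-1}h_k^T+W_k,\qquad1\le k\le\ell,$$
with independent standard Gaussian noise. Let $\mathbb P_1$ be the law of these observations, and $\mathbb P_0$ their law when $t_\ell$ is replaced by zero. Put
$$\gamma_k=\prod_{i=1}^k\frac{t_i^2}{N_i},\qquad\omega=\max_{2\le k\le\ell}\frac{t_k^4}{N_{k-1}N_k},$$
with $\omega=0$ if $\ell=1$.

**Key lemma.** The following is proved in Section 6.1.

**Lemma 6.1.** *If $\omega\le1/16$, then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le9\omega+4^\ell N_\ell\gamma_\ell^2$.*

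**Construction.** Take $\beta=0$, so that $y$ is uninformative. Choose unit vectors $q_0,\dots,q_r\in\mathbb R^p$, $u_1,\dots,u_r\in\mathbb R^n$ and $u_1',\dots,u_{r'}'\in\mathbb R^m$. Within each list, the vectors have fixed disjoint supports, of sizes $\lfloor p/(r+1)\rfloor$, $\lfloor n/r\rfloor$ and $\lfloor m/r'\rfloor$ respectively. Their nonzero entries have equal magnitude.

Let $\kappa_\pm=(\kappa\pm1)/2$, $\tau\in[0,1]$ and $F=s'\sum_{i=2}^{r'}u_i'q_{d+i}^T$.

*Family I.* For $j\in\{0,d\}$, put $\tau_1=\dots=\tau_j=1$ and $\tau_{j+1}=\tau$, and let
$$X=s\sum_{i=1}^{j+1}u_i(\kappa_+q_{i-1}+\kappa_-\tau_iq_i)^T+s\sum_{i=j+2}^ru_iq_i^T,\qquad X'=s'u_1'q_0^T+F.$$
Weyl's inequality shows that Assumption 2.1 holds. Within $\operatorname{span}(q_0,\dots,q_{j+1})$, the kernel of $X$ is spanned by $\sum_iz_iq_i$, where $z_{j+1}=1$ and $z_{i-1}=-(\kappa_-/\kappa_+)\tau_iz_i$. Hence $\theta^2=z_0^2/\|z\|_2^2\asymp\tau^2$.

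*Family II.* Let
$$X=su_1q_0^T+s\sum_{i=2}^ru_iq_i^T,\qquad X'=s'u_1'(\kappa_+q_0+\kappa_-\tau q_1)^T+F.$$
Again Assumption 2.1 holds and $\theta^2\asymp\tau^2$.

The two families contain the chains
$$\text{I: }\ u_1',\,q_0,\,u_1,\,q_1,\dots,u_{j+1},\,q_{j+1},\qquad\quad\text{II: }\ u_1,\,q_0,\,u_1',\,q_1.$$
Each consecutive pair occupies its own block of $Z$ or $Z'$, and only the last block involves $\tau$.

Choose a vector of the chain as the *root* $h_0$. Give the entries of all later vectors independent uniform signs, and fix every other vector. The blocks after the root then follow the chain model, up to transposition. The remaining data are independent of these blocks, with a law that does not involve $\tau$. Thus $\mathbb P_0$ is a mixture of null distributions, and $\mathbb P_1$ is a mixture of alternatives with $\theta^2\ge c\tau^2$.

**Completing the proof of Theorem 4.2.** Multiplying the factors $t_i^2/N_i$ gives $N_\ell\gamma_\ell^2\le C\tau^4/\Lambda^2$, with $\Lambda$ as follows.

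| Family | Root | $\Lambda$ | Used when |
|---|---|---|---|
| I | $u_1$ | $\sqrt p\,\xi^j/s^2$ | $j=0$ or $\xi\ge C_1$ |
| I | $q_0$ | $\sqrt p\,\xi^jn/s^4$ | $j=0$ or $\xi\ge C_1$ |
| I | $u_1'$ | $\sqrt p\,\xi^{j+1}/s'^2$ | $\xi\ge C_1$ |
| II | $u_1'$ | $\sqrt p/s'^2$ | always |
| II | $q_0$ | $\sqrt p\,m/s'^4$ | always |
| II | $u_1$ | $\sqrt p\,\xi'/s^2$ | $\xi'\ge C_1$ |

Take $\tau^2=c_1(\Lambda\wedge1)$. We check that $\omega$ is small in every case.

- In Family I with $\xi\ge C_1$, and in Family II with $\xi'\ge C_1$, we have $\omega\le C/C_1$.
- In the first row with $j=0$, and in the fourth row, $\ell=1$ and $\omega=0$.
- In the second row with $j=0$, we have $\Lambda=\xi/\sqrt p$. Hence $\omega\le C\tau^4/\xi\le Cc_1^2\Lambda/\xi\le Cc_1^2$. The fifth row is the same with $\xi'$ in place of $\xi$.

For large $C_1$ and small $c_1$, Lemma 6.1 bounds the divergence by $1/8$. By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4>2\alpha$. Hence $\theta_*^2\ge c(\Lambda\wedge1)$ for every applicable row.

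It remains to compare with (2), using the identity $\xi m/s'^4=\xi'n/s^4$.

- If $\xi,\xi'<C_1$, then $\Delta\le C\sqrt p(\nu+\nu')$. Use rows 1, 2, 4 and 5, with $j=0$.
- If $\xi\ge C_1>\xi'$, then $\Delta\le C\sqrt p\,\xi^d(\nu+\xi/s'^2)$. Use rows 1–3, with $j=d$.
- If $\xi'\ge C_1>\xi$, then $\Delta\le C\sqrt p(\nu'+\xi'/s^2)$. Use rows 4–6.

Finally, suppose that $\xi,\xi'\ge C_1$. Use Family II with $\tau=1$, and randomize all four vectors of the chain. Prepend a dummy root with $t_1=0$. Then $\gamma_\ell=0$ and $\omega\le C/C_1$, so $\theta_*^2\ge c$. The last assertion of the theorem now follows from Theorem 4.1 and $\theta_*^2\le r'$. ∎

### 6.1. Proof of Lemma 6.1

By sufficiency, replace $O_1$ by $h_0^TO_1$, and put $N_0=1$. Form a graph with layers of sizes $N_0,\dots,N_\ell$, in which consecutive layers are completely joined.

The root has spin $+1$. Every other vertex $u$ has a uniform spin $\epsilon_u$, the sign of the corresponding coordinate. An edge $e=uv$ between layers $k-1$ and $k$ carries the observation $a_e\epsilon_u\epsilon_v+N(0,1)$, where $a_e^2=t_k^2/(N_{k-1}N_k)$. The *weight* of a walk is the product of $a_e^2$ over its edges.

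**Lemma 6.2** (cf. [3, 12]). *For any set $\mathcal O$ of edge observations and any $u\ne v$, the quantity $\mathbb E\big[\mathbb E[\epsilon_u\epsilon_v\mid\mathcal O]^2\big]$ is at most the total weight of the self-avoiding paths from $u$ to $v$.*

*Proof.* Fix an observed edge $e$. Let $B$ be the product of its spins and $O_e$ its observation. Condition on all other observations, and let $\pi=\mathbb P(B=1)$.

The conditional mean of $\epsilon_u\epsilon_v$ given $B$ is affine in $B$, with some slope $b$. Observing $O_e$ therefore increases the second moment of the posterior mean by $b^2\operatorname{Var}(\mathbb E[B\mid O_e])$. If $f_\pm$ are the $N(\pm a_e,1)$ densities, Cauchy–Schwarz gives
$$\frac{\operatorname{Var}(\mathbb E[B\mid O_e])}{\operatorname{Var}(B)}=\int\frac{\pi(1-\pi)(f_+-f_-)^2}{\pi f_++(1-\pi)f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2-2e^{-a_e^2/2}\le a_e^2.$$
The ratio is also at most one. So the quantity in the lemma does not decrease if we replace $O_e$ by an observation that reveals $B$ with probability $a_e^2\wedge1$ and otherwise reveals nothing.

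Make this replacement on every observed edge in turn. If the revealed edges do not connect $u$ to $v$, then one of their two components avoids the root. Flipping its spins shows that the posterior mean is zero. A union bound over paths completes the proof. ∎

Now reveal the edges of the last block one at a time, and let $a$ be their common amplitude. Under $\mathbb P_1$ and given the earlier observations, the observation on $uv$ is a mixture of $N(\pm a,1)$ with weights $(1\pm\mu_{uv})/2$. Here $\mu_{uv}$ is the current posterior mean of $\epsilon_u\epsilon_v$. Under $\mathbb P_0$ the observation is $N(0,1)$. The chain rule and the inequality $\mathrm{KL}\le\log(1+\chi^2)$ give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_{uv}\mathbb E\log\big(\cosh a^2+\mu_{uv}^2\sinh a^2\big).$$
If $\ell=1$, then every $\mu_{uv}$ is zero and the sum is at most $N_1a^4/2=N_1\gamma_1^2/2$. If $\ell\ge2$, then $a^2\le1$, and so
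$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\omega+2a^2\sum_{uv}\mathbb E\mu_{uv}^2.\tag{9}$$
We bound the last sum by Lemma 6.2.

Let $\Omega$ be the symmetric tridiagonal $\ell\times\ell$ matrix with zero diagonal and $\Omega_{k-1,k}=t_k^2/\sqrt{N_{k-1}N_k}$. Then $\|\Omega\|_2\le2\sqrt\omega\le1/2$. The walks of length $h\ge1$ that avoid the root and join given vertices of layers $i$ and $k$ have total weight $(\Omega^h)_{ik}/\sqrt{N_iN_k}$.

*Paths avoiding the root.* These contribute to (9) at most
$$2\,\Omega_{\ell-1,\ell}\sum_{h\ge1}(\Omega^h)_{\ell-1,\ell}\le8\omega.$$

*Paths through the root.* Cut a walk on $\{1,\dots,\ell\}$ from $1$ to $k$ at the first use of each step $i-1\to i$, for $2\le i\le k$. This leaves $k$ closed walks. The closed walks at any one point have total $\Omega$-weight at most $(1-\|\Omega\|_2)^{-1}\le2$. Therefore
$$\sum_{h\ge0}(\Omega^h)_{1k}\le2^k\prod_{i=2}^k\Omega_{i-1,i}.$$
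It follows that the self-avoiding paths from the root to a given vertex of layer $k$ have total weight at most
$$\frac{t_1^2}{N_1}\sqrt{\frac{N_1}{N_k}}\ \sum_{h\ge0}(\Omega^h)_{1k}\le2^k\gamma_k.$$
A self-avoiding path through the root splits into two such paths. Their contribution to (9) is thus at most
$$2t_\ell^2\cdot2^{\ell-1}\gamma_{\ell-1}\cdot2^\ell\gamma_\ell=4^\ell N_\ell\gamma_\ell^2.$$
Adding the two contributions to (9) proves Lemma 6.1. ∎

## 7. Proof of Theorem 4.3

Since $\xi'\le p\nu'\le c$, the anchor is $X'$. We use the notation and events of Section 5. By (4), a minimizer $\hat Q$ exists and satisfies
$$\|K\hat Q\|_F^2+\lambda\|\hat Q\|_F^2\le2T.\tag{10}$$
Write $\Gamma_k=\Gamma_k^{(1)}$ and $\eta^2=\|\beta\|_2^2+\sigma^2/\sqrt p$. With expectations conditional on $H$, define
$$\zeta_k=s^{-1}\Gamma_k^Ty-(M^kG)^T\beta=s^{-1}(\Gamma_k-\mathbb E\Gamma_k)^TX\beta+s^{-1}\Gamma_k^T\varepsilon.$$
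Lemma 5.2 gives $\mathbb E\|\zeta_k\|_2^2\le C\Delta\eta^2$. Also, $\mathbb E\|K_0^{(1)}-G\|_F^2\le Cp\nu'$. By Markov's inequality, these bounds hold without expectations, with larger constants, outside a further event of probability $\alpha/2$.

Since $\hat Q_0=I$,
$$-s^{-1}\sum_{k=1}^L\hat Q_k^T\Gamma_k^Ty=G^T\beta-(K\hat Q)^T\beta-\sum_{k=1}^L\hat Q_k^T\zeta_k.$$
By (10), the last two terms have squared norm at most $CT\eta^2$.

For small $c$, the singular values of both $G$ and $K_0^{(1)}$ lie in $[1/4,3\kappa^2]$. The formula $B^\dagger=(B^TB)^{-1}B^T$ then shows that their pseudoinverses are bounded and differ by at most $C\sqrt{p\nu'}$. Multiplying the last display by $(K_0^{(1)\dagger})^T$ and using $(G^\dagger)^TG^T=V'V'^T$ completes the proof. ∎

## 8. Conclusion

Subspace inclusion can be verified without estimating the training subspace. Above the spectral threshold, the optimal resolution is $\sqrt p$ times finer than the squared estimation error. Below it, a detectable test matrix still permits verification, at a cost of one factor $np/s^4$ for each dimension by which the inclusion is strict.

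Three matters remain open. We have not located the transition within the window $c_0<\xi\wedge\xi'<C_1$. We have not optimized the dependence on $r$, $\kappa$ or $\rho$, so growing ranks are not covered. Finally, Section 4.4 shows that unknown noise covariance changes the answer, and we have not determined the rate in that model.

## Appendix A: Two Standard Facts

**Lemma A.1** (the net argument of [14], Theorem 4.4.5). *If a random $N_1\times N_2$ matrix $B$ satisfies $\|x^TBz\|_{\psi_2}\le b$ for all unit vectors $x,z$, then $\mathbb E\|B\|_2\le Cb(\sqrt{N_1}+\sqrt{N_2})$.*

**Lemma A.2** (Wedin's bound). *Let $A$ have rank $h$, left singular vectors $U$, and smallest nonzero singular value $t$. If $\hat P$ projects onto the top $h$ left singular vectors of $A+E$, then $\|(I-\hat P)U\|_2\le2\|E\|_2/t$.*

*Proof.* By Weyl's inequality, $\|(I-\hat P)(A+E)\|_2\le\|E\|_2$. Hence $t\|(I-\hat P)U\|_2\le\|(I-\hat P)A\|_2\le2\|E\|_2$. ∎
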